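# Correct–Incorrect Pairs Are Not Enough: Stationary Points of Token-Level On-Policy Distillation with a Fully Expressive Student

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy distillation (OPD) is often combined with a verifier so that the student keeps the teacher's behaviour and loses its errors. A common correction raises correct rollouts and lowers incorrect ones, with a gate setting the weight of each pair. We study the stationary points of such updates for token-level reverse-KL OPD, one prompt and a fully expressive student. We prove that no gate achieves both aims on all tasks. On a simple task of length $L\ge\varepsilon^{-4}$, every pair correction that reaches error $\varepsilon$ moves $\Omega(1/\varepsilon)$ nats from the teacher, whatever its weights or group size, although a constant distance suffices. We then give a correction that withholds reward from rollouts whose student-to-teacher likelihood ratio is already large. Given a lower bound on the teacher's accuracy, all its stationary points have bounded likelihood ratio and error at most $\exp(-(1-o(1))\Lambda/\log\Lambda)$, where $\Lambda$ is the range of the correction. In the worst case over teachers and lengths, this exponent is optimal among all trajectory-level corrections, including its leading constant. We do not prove convergence of training.

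## 1 Introduction

OPD trains a student on its own rollouts, using the teacher's next-token probabilities as supervision (Agarwal et al., 2024; Lu & Thinking Machines Lab, 2025). A student that imitates perfectly also inherits the teacher's errors. When a verifier is available, the natural target is the teacher conditioned on being correct. If the teacher has accuracy $\alpha$, this target has no error and lies only $\log(1/\alpha)$ nats from the teacher.

Hard Preference Calibration (HPC; Anonymous, 2027) adds to OPD a contrastive loss on correct–incorrect pairs. Its authors ask how the teacher's reliability should set the weight of each pair. For a fully expressive student, they show that interior stationary points of their objective have smaller error than the teacher. This leaves open how well the best gate can do, and whether pairs are the right form of correction.

The answer depends on how OPD is differentiated. The analysis of HPC uses the sequence-level KL divergence. The widely used token-level update charges each token only for its own log-ratio (Fu et al., 2026). Under this update, an early token does not pay for the deviations from the teacher that it makes necessary later. We show that these deviations can accumulate unless the correction sometimes gives a *correct* trajectory a negative advantage. A correction built from correct–incorrect pairs never does so.

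Our contributions concern token-level reverse-KL OPD on a finite trajectory tree with a fully expressive student.

- **A lower bound for every gate (Theorem 1).** Take a uniform teacher on $L$ bits and a threshold verifier. For $1\le x\le c\sqrt L$, every stationary student of every pair correction puts mass at least $c/\sqrt x$ on trajectories that are incorrect or more than $e^x$ times likelier than under the teacher. The weights may be arbitrarily large and may use full knowledge of the task. The bound also holds at approximately stationary students.
- **A correction that avoids the bound (Theorem 2).** Ratio-Capped Correction (RCC) uses the sampled log-probabilities that OPD already computes, together with a lower bound $\alpha_0$ on the teacher's accuracy. Its stationary students satisfy $\pi\le(2e/\alpha_0)\pi_T$, and their error is nearly exponentially small in the strength of the correction.
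- **The optimal strength (Theorem 3).** Uniformly over lengths and over teachers of a fixed accuracy, error $\varepsilon$ requires strength $(1+o(1))\log(1/\varepsilon)\log\log(1/\varepsilon)$, and RCC attains this. Pair corrections require strength $\Theta(1/\varepsilon)$.

## 2 Related Work

**Token-level and sequence-level distillation.** The token-level update is known to omit the effect of a token on later divergence (Czarnecki et al., 2019; Tang & Munos, 2025), in exchange for lower variance (Fu et al., 2026). Restoring that term recovers the sequence-level objective (Yao et al., 2026), whose optimum tends to the conditioned teacher as the reward weight grows (Dymetman, 2026). It is therefore known that *some* correction gives small error near the teacher, but that correction includes the whole accumulated divergence. Bai et al. (2026) use bounded future-KL costs in a practical off-policy update. Liu et al. (2026) use clipped cumulative divergences for statistically optimal distillation without a verifier. To our knowledge, earlier work neither rules out all pair corrections nor determines the least strength a correction needs.

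**Verifier-guided correction.** On trajectories of equal length, our lower bound covers OPD combined with HPC, with on-policy DPO on verified pairs (Rafailov et al., 2023), or with binary-reward GRPO or leave-one-out advantages (Shao et al., 2024; Ahmadian et al., 2024). It does not cover methods that reweight or mask the OPD term itself (Zheng et al., 2026; Hou et al., 2026). RCC borrows from PPO (Schulman et al., 2017) the idea of switching off reward at large ratios, with the teacher in place of the previous policy. Its ratio guarantee is that of a quantilizer (Taylor, 2016).

**Mathematical tools.** Our stationarity equation is the Boltzmann softmax recursion (Asadi & Littman, 2017), or an agent quantal response equilibrium (McKelvey & Palfrey, 1998). Theorem 1 uses martingale stopping arguments in the style of Burkholder (1973), and the resistance of majority to few interventions (Lichtenstein et al., 1989). Theorem 2 uses an exponential supermartingale (Freedman, 1975) and a standard type of divergence comparison under bounded ratios (Sason & Verdú, 2016). We prove the versions we need.

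## 3 Method

### 3.1 Preliminaries

**Setup.** Fix a prompt. Its prefixes form a finite tree, whose leaves $y$ are the trajectories. A verifier $r(y)\in\{0,1\}$ divides them into a correct set $\mathcal P$ and an incorrect set $\mathcal N$. Write $\mathrm{Err}(\pi)=\pi(\mathcal N)$. For a teacher $\pi_T$, a student $\pi$, a prefix $s$ and a token $a$, define

$$
\ell(s,a)=\log\frac{\pi(a\mid s)}{\pi_T(a\mid s)},\qquad D(s)=\sum_a\pi(a\mid s)\,\ell(s,a)\ge0 .
$$

Along a trajectory, put $\ell_t=\ell(y_{<t},y_t)$ and $D_t=D(y_{<t})$. The sequence log-ratio and the accumulated divergence are

$$
G(y)=\sum_t\ell_t=\log\frac{\pi(y)}{\pi_T(y)},\qquad C(y)=\sum_tD_t\ge0 .
$$

Both have mean $D_{\mathrm{KL}}(\pi\|\pi_T)$ under $\pi$.

**Corrected distillation.** A *correction* assigns a real number $A(y)$ to each trajectory. It may depend on the current student, but it is not differentiated. The expected update is

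$$
U(\pi,A)=\mathbb E_{y\sim\pi}\Big[\sum_t\big(A(y)-\ell_t\big)\nabla\log\pi(y_t\mid y_{<t})\Big]. \tag{1}
$$

Token-level OPD is the case $A=0$. A student is *stationary* if $U=0$. The *strength* of the correction is $\max A-\min A$, which measures its size relative to the teacher's term.

**Pair corrections.** A *pair correction* draws a group of rollouts and adds

$$
\sum_{(p,n)}\omega_{p,n}\big(\nabla\log\pi(p)-\nabla\log\pi(n)\big),\qquad\omega_{p,n}\ge0,
$$

where the sum runs over the correct–incorrect pairs in the group. The weights may depend on anything, provided their expectations are finite. Collecting the coefficient of each $\nabla\log\pi(y)$ in the expected update gives Eq. (1) with

$$
\mathbb E_\pi A=0,\qquad A\ge0\text{ on }\mathcal P,\qquad A\le0\text{ on }\mathcal N. \tag{2}
$$

When all lengths are equal, HPC has this form. Its gate, hinge multiplier, mixing coefficient and normalisations are all absorbed into $\omega$.

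### 3.2 Ratio-Capped Correction

**Thresholds.** RCC takes a strength $\Lambda\ge1$ and a lower bound $\alpha_0\in(0,1)$ on the teacher's accuracy. It sets

$$
d=\log\frac2{\alpha_0},\qquad b=\log\Big(1+\frac{2\Lambda}{\alpha_0}\Big).
$$

**Ratio gate.** The gate and the correction are

$$
w(y)=\min\Big\{1,\ \big[1+d-G(y)\big]_+,\ \big[1+b-\max_t\ell_t\big]_+\Big\},\qquad A(y)=\Lambda\,r(y)\,w(y). \tag{3}
$$

A correct rollout earns the full reward if its sequence log-ratio is at most $d$ and every token log-ratio is at most $b$. It earns nothing once either threshold is exceeded by one nat. The OPD term is unchanged.

### 3.3 Gradient Analysis and Complexity

**Gradient interpretation.** Let $V(s)=\mathbb E_\pi[A\mid s]$. Assumptions (A1) and (A2), stated in Appendix B.1, say that the teacher has full support on a finite tree and that the student has free logits at every prefix.

**Lemma 1 (Balance identity).** *Under (A1) and (A2), $U(\pi,A)=\mathbb E_\pi[(A+C-G)\nabla\log\pi(y)]$. Stationarity is equivalent to each of the following:*

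$$
V(sa)-V(s)=\ell(s,a)-D(s)\quad\text{for all }s,a; \tag{4}
$$

$$
\pi(a\mid s)\propto\pi_T(a\mid s)\,e^{V(sa)}\quad\text{for all }s; \tag{5}
$$

$$
G(y)=A(y)-\mathbb E_\pi A+C(y)\quad\text{for all }y. \tag{6}
$$

For a pair correction, Eqs. (2) and (6) give $G\ge C\ge0$ on $\mathcal P$. No correct trajectory loses probability, so the error never exceeds the teacher's. The same inequality causes the difficulty: a correct trajectory that accumulates divergence $C$ is amplified by at least $e^C$.

We measure approximate stationarity by the *residual*

$$
R(\pi,A)=\sqrt{\operatorname{Var}_\pi(A+C-G)} .
$$

This is the Fisher norm of the natural-gradient version of Eq. (1). It vanishes exactly at stationary students.

**Computational cost.** The gate needs one sum and one maximum over the sampled log-ratios of each rollout. It requires no further model evaluations. Appendix A gives pseudocode.

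### 3.4 Theoretical Analysis

For $z\ge0$, the *threshold task* has a uniform teacher on $\{-1,1\}^L$ and accepts $y$ when $\sum_ty_t\ge-z\sqrt L$. The teacher's accuracy tends to $\Phi(z)$ as $L\to\infty$, where $\Phi$ is the normal distribution function. It can therefore be as close to one as desired.

**Theorem 1 (A lower bound for all pair corrections).** *For every $z\ge0$ there is $c=c(z)\in(0,1]$ with the following property. On the threshold task of length $L$, let $\pi$ be a student with full support, let $A$ satisfy Eq. (2), and suppose $R(\pi,A)\le c$. Then*

$$
\pi\big(\mathcal N\cup\{G>x\}\big)\ge\frac c{\sqrt x}\qquad\text{for all }1\le x\le c\sqrt L, \tag{7}
$$

*and*

$$
D_{\mathrm{KL}}(\pi\|\pi_T)\ge\frac{c^2}2\min\Big\{\frac1{\mathrm{Err}(\pi)},\,L^{1/4}\Big\}-2. \tag{8}
$$

**Remark.** The theorem places no bound on the strength or the group size. Raising the verifier's weight can make the error small, but only by moving the student far from the teacher. The proof uses only that no correct trajectory has a correction below the mean.

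**Theorem 2 (Small error at bounded distance).** *Assume (A1), (A2), $\pi_T(\mathcal P)\ge\alpha_0$ and $\Lambda\ge1$. Then RCC has a stationary student. Every stationary student satisfies*

$$
\pi(y)\le\frac{2e}{\alpha_0}\,\pi_T(y)\quad\text{for all }y,\qquad
\mathrm{Err}(\pi)\le\frac{2e}{\alpha_0}\exp\Big(-\frac{\Lambda}{(1+\sqrt{b+2})^2}\Big). \tag{9}
$$

*In particular, $D_{\mathrm{KL}}(\pi\|\pi_T)\le\log(2e/\alpha_0)$ for every $\Lambda\ge1$.*

**Remark.** Neither bound depends on the length or the vocabulary. The ratio bound also protects against verifier mistakes. Suppose the verifier wrongly accepts a set $F$ with $\pi_T(F)\le\delta$. The true error of a stationary RCC student is then at most $\mathrm{Err}(\pi)+2e\delta/\alpha_0$.

For a student as in Theorem 1 and $e^{-c\sqrt L}\le\delta\le e^{-1}$, take instead $F=\mathcal P\cap\{G>\log(1/\delta)\}$. This set has teacher probability at most $\delta$. If it is the set of false positives, Eq. (7) gives true error at least $c/\sqrt{\log(1/\delta)}$.

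We next ask how strong a correction has to be. Fix $\beta\in(0,1)$. Let $\Lambda^*(\varepsilon)$ be the infimum of the $\Lambda$ such that every task with $\mathrm{Err}(\pi_T)\le\beta$ admits a correction of strength at most $\Lambda$ with a stationary student of error at most $\varepsilon$. The correction may be designed separately for each task. Define $\Lambda^*_{\mathrm{pair}}(\varepsilon)$ in the same way for pair corrections.

**Theorem 3 (Optimal strength).** *Under (A1) and (A2), for $0<\varepsilon<\beta/e$,*

$$
\Lambda^*(\varepsilon)\ge\log\frac1\varepsilon\cdot\log\frac{\log(1/\varepsilon)}{\log(1/\beta)},
\qquad
\frac\beta{e\varepsilon}\le\Lambda^*_{\mathrm{pair}}(\varepsilon)\le\frac1\varepsilon\log\frac1{1-\beta}. \tag{10}
$$

*As $\varepsilon\to0$ with $\beta$ fixed,*

$$
\Lambda^*(\varepsilon)=(1+o(1))\log\frac1\varepsilon\,\log\log\frac1\varepsilon ,
$$

*and RCC with $\alpha_0=1-\beta$ attains this value.*

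**Remark.** Full knowledge of the task gives no first-order advantage over Eq. (3). These lower bounds are worst cases over all lengths, and their hard tasks are exponentially long in $\Lambda$. Theorem 1 needs only polynomial length.

## 4 Case Study

A two-token task shows the mechanism. The teacher chooses a sound approach or a flawed one, each with probability $1/2$. The sound approach is always accepted. The flawed approach reaches the right answer with a small probability $q$. The conditioned teacher therefore takes it with probability $q/(1+q)$.

Consider the pair correction with constant weights, $A=\Lambda(r-\pi(\mathcal P))$. By Eq. (5), the student fails after the flawed approach with probability $u=(1-q)/(1-q+qe^\Lambda)$. It chooses that approach with probability $1/(1+e^{\Lambda u})$, which tends to $1/2$ as $\Lambda\to\infty$. The student keeps the flawed reasoning and learns to overwrite its conclusion. In the limit, half of its mass lies on a trajectory of teacher probability $q/2$.

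Under RCC with $\alpha_0=1/2$, Theorem 2 limits this trajectory to probability $2eq$ while the error tends to zero. The student must therefore change its first choice. A tuned pair weight can also handle this small example. Theorem 1 shows that no tuning handles the threshold task.

## 5 Conclusion

For fully expressive students at stationary points of token-level OPD, no weighting of correct–incorrect pairs guarantees both vanishing error and bounded distance from the teacher. Withholding reward from correct rollouts that are already over-weighted does guarantee both, at asymptotically optimal worst-case strength. We have not shown that the RCC dynamics converge, and we report no experiments. Extending Theorem 2 to students of limited capacity remains open, as does the behaviour of training stopped far from stationarity.

## A Method Supplement

**Algorithm 1: One RCC update.** The inputs are $\pi_T$, $\pi$, $\Lambda$, $\alpha_0$ and a group size $K\ge2$.

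1. Draw independent rollouts $y^1,\dots,y^K\sim\pi$. Record their verifier labels and token log-ratios $\ell^i_t$.
2. Compute $A_i=A(y^i)$ from Eq. (3), without gradient.
3. Set $\hat A_i=A_i-\frac1{K-1}\sum_{j\ne i}A_j$.
4. Step in the direction $\frac1K\sum_i\sum_t(\hat A_i-\ell^i_t)\nabla\log\pi(y^i_t\mid y^i_{<t})$.

The baseline in step 3 is independent of $y^i$, so the direction has expectation $U(\pi,A)$. Unlike a pair correction, RCC can act on a group in which every rollout is correct.

## B Theoretical Details

### B.1 Setting and Assumptions

**(A1) Finite tree.** The prefix tree is finite, both verifier classes are nonempty, and the teacher gives positive probability to every edge.

**(A2) Fully expressive student.** The student has an independent, finite softmax logit on every edge. Gradients are taken with respect to these logits.

**Discussion of the assumptions.** These correspond to the finite-support and interior-stationarity assumptions of Anonymous (2027). That analysis differentiates a sequence-level objective with a fixed set of pairs. We analyse the on-policy token-level update in Eq. (1), so our results do not contradict theirs.

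*Proof of Lemma 1.* Under $\pi$, both $\ell_t-D_t$ and $\nabla\log\pi(y_t\mid y_{<t})$ have conditional mean zero given $y_{<t}$. Products of such terms at different times have mean zero. Hence

$$
\mathbb E_\pi\big[(G-C)\nabla\log\pi(y)\big]=\mathbb E_\pi\sum_t(\ell_t-D_t)\nabla\log\pi(y_t\mid y_{<t})=\mathbb E_\pi\sum_t\ell_t\nabla\log\pi(y_t\mid y_{<t}),
$$

which gives the formula for $U$.

The coordinate of $U$ at the logit of the edge $(s,a)$ is

$$
\pi(s)\,\pi(a\mid s)\,\big[V(sa)-V(s)-\ell(s,a)+D(s)\big].
$$

Stationarity is thus equivalent to Eq. (4), which implies Eq. (5). Conversely, Eq. (5) says that $\ell(s,a)=V(sa)-k(s)$ for some $k(s)$. Averaging over $a\sim\pi(\cdot\mid s)$ gives $D(s)=V(s)-k(s)$, and hence Eq. (4). Summing Eq. (4) along a trajectory gives Eq. (6). Taking conditional expectations of Eq. (6) given $sa$ and given $s$, and subtracting, recovers Eq. (4). □

### B.2 Proof of Theorem 1

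We study the martingale $C-G$. If Eq. (7) fails, this martingale has small mean absolute value. We show that the student then changes too few bits to shift their sum by $\sqrt L$.

*Proof.* Probabilities are under $\pi$ unless stated otherwise.

**Constants.** Put $p_0=\Phi(-z-1)/2$. By the central limit theorem, there is $L_0$ such that for $L\ge L_0$ a sum of $L$ fair signs is below $-(z+1)\sqrt L$ with probability at least $p_0$. Choose $m_0>0$, then $M\ge1$, then $c\in(0,1]$, so that

$$
m_0+\sqrt{6m_0}\le\frac{p_0}2,\quad\frac{60}{M^2}\le\frac{m_0}2,\quad(66+8M)c\le\frac{m_0}2,\quad24c\le\frac{p_0}2,\quad c^{-2}\ge L_0. \tag{11}
$$

Suppose Eq. (7) fails for some $1\le x\le c\sqrt L$. Then $L\ge L_0$. Let $\xi=A+C-G$, so that $\mathbb E\xi=0$ and $\mathbb E\xi^2\le c^2$. Define

$$
\mathcal B=\mathcal N\cup\{G>x\}\cup\{|\xi|>\sqrt x\},\qquad\eta=\Pr(\mathcal B)<\frac c{\sqrt x}+\frac{c^2}x\le\frac{2c}{\sqrt x}.
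$$

Outside $\mathcal B$ we have $A\ge0$, and therefore

$$
C-G=\xi-A\le|\xi|\le\sqrt x,\qquad C\le2x. \tag{12}
$$

**One step.** Let $\sigma$ be the sigmoid function, and write $\pi(+1\mid y_{<t})=\sigma(u_t)$. Given $y_{<t}$, the increment $D_t-\ell_t$ equals $|u_t|\sigma(|u_t|)$ with probability $\sigma(-|u_t|)$, and equals $-|u_t|\sigma(-|u_t|)$ otherwise. Its conditional variance is $v_t=u_t^2\sigma'(u_t)$. Since $\sigma'$ is even and decreases on $[0,\infty)$,

$$
D_t=\int_0^{|u_t|}u\,\sigma'(u)\,du\ge\frac{v_t}2 .
$$

As $\sigma'(1)>0.19$, we also have

$$
D_t\ge\frac1{11}\ \text{ if }|u_t|>1,\qquad v_t\ge\frac{u_t^2}6\ \text{ if }|u_t|\le1.
$$

**The stopped martingale.** Let $\tau$ be the largest $t\in\{0,\dots,L\}$ with $D_1+\dots+D_t\le2x$. The event $\{t\le\tau\}$ is determined by $y_{<t}$. Thus

$$
X_t=\sum_{i\le\min(t,\tau)}(D_i-\ell_i)
$$

is a martingale with $X_0=0$. On every path its conditional variances sum to at most $4x$, and at most $22x$ of the steps $t\le\tau$ have $|u_t|>1$. By Eq. (12), outside $\mathcal B$ we have $\tau=L$ and $X_L\le|\xi|\le\sqrt x$. Put

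$$
m=\mathbb E|X_L|=2\,\mathbb E[X_L]_+ .
$$

**The martingale is small in mean.** Let $\nu$ be the first $t$ with $X_t\ge4\sqrt x$, and set $\nu=\infty$ if there is none. Given the path up to a finite $\nu$, the difference $X_L-X_\nu$ has mean zero and variance at most $4x$. By Chebyshev's inequality, $X_L>\sqrt x$ with conditional probability at least $5/9$. This event lies in $\mathcal B$, so $\Pr(\nu<\infty)\le2\eta$.

To bound the overshoot, put $J=M\sqrt x\ge1$, and let $W$ be the sum of the increments of $X$ that exceed $J$. A step $t\le\tau$ contributes to $W$ a conditional mean of at most

$$
|u_t|e^{-|u_t|}\,\mathbf 1\{|u_t|>J\}\le Je^{-J}\,\mathbf 1\{|u_t|>1\}.
$$

Since $J^3e^{-J}\le27e^{-3}$,

$$
\mathbb EW\le22x\,Je^{-J}=\frac{22J^3e^{-J}}{M^2}\le\frac{30}{M^2}.
$$

On $\{\nu<\infty\}$ we have $X_\nu\le(4+M)\sqrt x+W$, and the conditional mean of $[X_L]_+$ given the path up to $\nu$ is at most $X_\nu+2\sqrt x$. On $\{\nu=\infty\}$, the variable $[X_L]_+$ is at most $4\sqrt x$ inside $\mathcal B$ and at most $|\xi|$ outside it. Adding these contributions gives

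$$
\mathbb E[X_L]_+\le2\eta(6+M)\sqrt x+\frac{30}{M^2}+4\eta\sqrt x+c .
$$

With $\eta\sqrt x<2c$ and Eq. (11), we obtain

$$
m\le(66+8M)c+\frac{60}{M^2}\le m_0. \tag{13}
$$

**Small biases have little total effect.** Define the events

$$
E_t=\{t\le\tau,\ |u_t|\le1,\ |X_{t-1}|\le1\},\qquad F_t=\{t\le\tau,\ |u_t|>1\},
$$

both determined by $y_{<t}$. Let $\psi(q)=q^2$ for $|q|\le2$ and $\psi(q)=4|q|-4$ otherwise. This function is convex and at most $4|q|$. The conditional mean of $\psi(X_t)-\psi(X_{t-1})$ is nonnegative by Jensen's inequality. On $E_t$ it equals $v_t$, because there $|X_t|\le2$. Hence

$$
\mathbb E\sum_t\mathbf 1_{E_t}u_t^2\le6\,\mathbb E\psi(X_L)\le24m. \tag{14}
$$

Doob's maximal inequality also gives $\Pr(\max_t|X_t|>1)\le m$.

**Coupling with the teacher.** Take independent uniform variables $Z_t$ on $[0,1]$. Set $y_t=+1$ exactly when $Z_t\le\sigma(u_t)$, and $y'_t=+1$ exactly when $Z_t\le1/2$. Then $y\sim\pi$ and $y'$ is uniform. The conditional mean of $|y_t-y'_t|$ given the past is $|2\sigma(u_t)-1|\le\min\{|u_t|/2,1\}$. Put

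$$
\Delta=\sum_t\mathbf 1_{E_t\cup F_t}\,|y_t-y'_t| .
$$

Cauchy–Schwarz and Eq. (14) give $\mathbb E\Delta\le\sqrt{6mL}+22x$.

Suppose $y\notin\mathcal B$ and $\max_t|X_t|\le1$. Then $E_t\cup F_t$ holds for every $t$, and $y$ is correct. Therefore $\sum_ty'_t\ge-z\sqrt L-\Delta$. It follows that

$$
\Big\{\sum_ty'_t<-(z+1)\sqrt L\Big\}\subseteq\mathcal B\cup\Big\{\max_t|X_t|>1\Big\}\cup\{\Delta>\sqrt L\}.
$$

By Markov's inequality and Eqs. (11) and (13),

$$
p_0\le\eta+m+\sqrt{6m}+\frac{22x}{\sqrt L}<24c+m_0+\sqrt{6m_0}\le p_0 .
$$

This contradiction proves Eq. (7).

**The divergence bound.** Let $\varepsilon=\mathrm{Err}(\pi)$ and $x_*=\min\{c^2/(4\varepsilon^2),\,c\sqrt L\}$. For $1\le x\le x_*$, Eq. (7) gives $\pi(G>x)\ge c/(2\sqrt x)$. Integrating over $x$ yields $\mathbb E[G]_+\ge c(\sqrt{x_*}-1)$, which is also true when $x_*<1$. The inequality $\log q\le q/e$ gives $\mathbb E[-G]_+\le1/e$. Finally,

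$$
c\sqrt{x_*}\ge\frac{c^2}2\min\{1/\varepsilon,\,L^{1/4}\}.
$$

Since $D_{\mathrm{KL}}(\pi\|\pi_T)=\mathbb EG$, this proves Eq. (8). □

### B.3 Proof of Theorem 2

We first show that the caps hold on every trajectory and that the mean correction is close to its maximum. An incorrect trajectory must then have a very negative log-ratio or a large accumulated divergence, and one supermartingale shows that both are rare.

*Proof.*

**Existence.** The policies with $\pi(a\mid s)\ge e^{-\Lambda}\pi_T(a\mid s)$ on every edge form a nonempty compact convex set. For such a policy, compute $A$ from Eq. (3), then $V$, and then the policy proportional to $\pi_T(a\mid s)e^{V(sa)}$ at each prefix. This map is continuous. It preserves the set because $0\le V\le\Lambda$. Brouwer's theorem gives a fixed point, which is stationary by Eq. (5).

From now on, let $\pi$ be any stationary student.

**The caps hold everywhere.** By Eq. (5),

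$$
\ell(s,a)=V(sa)-\log\sum_{a'}\pi_T(a'\mid s)\,e^{V(sa')}. \tag{15}
$$

The logarithm is nonnegative, so $\ell(s,a)>0$ implies $V(sa)>0$. Some trajectory through that edge then has $w>0$, which forces $\ell(s,a)<b+1$. Thus $\ell\le b+1$ on every edge.

Next take a trajectory $y$ with $G(y)>0$. Let $s$ be the prefix reached by the last edge of $y$ that has $\ell>0$. Then $V(s)>0$. Continue from $s$ to a leaf $y'$, always choosing a child with the largest value of $V$. Along this continuation $V$ does not decrease, and Eq. (15) gives $\ell\ge0$. Hence $A(y')>0$ and $G(y)\le G(y')$. The gate forces $G(y')<d+1$. Therefore $G\le d+1$ everywhere, which is the first bound in Eq. (9).

**The mean correction is nearly maximal.** Averaging Eq. (4) under the teacher gives

$$
\sum_a\pi_T(a\mid s)\big(V(s)-V(sa)\big)=\sum_a\pi_T(a\mid s)\big(e^{\ell(s,a)}-1\big)\ell(s,a)\ge b(e^b-1)\,\pi_T(\ell>b\mid s),
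$$

where we used $(e^u-1)u\ge0$ for all real $u$. Summed along a teacher trajectory, the left side has expectation $\mathbb E_\pi A-\mathbb E_{\pi_T}A\le\Lambda$. Since $b\ge\log3>1$, a union bound gives

$$
\pi_T\big(\max_t\ell_t>b\big)\le\frac\Lambda{b(e^b-1)}=\frac{\alpha_0}{2b}<\frac{\alpha_0}2 .
$$

Also $\mathbb E_{\pi_T}e^G=1$, so $\pi_T(G>d)\le\alpha_0/2$. These two events cannot cover $\mathcal P$. Some correct trajectory therefore has $A=\Lambda$ and $G\le d$. Applying Eq. (6) to it, with $C\ge0$, yields

$$
\mathbb E_\pi A\ge\Lambda-d. \tag{16}
$$

**An exponential supermartingale.** Set

$$
\gamma=\frac1{1+\sqrt{b+2}},\qquad\kappa=\frac{1-\gamma}{b+1+1/\gamma}=\gamma^2 .
$$

We claim that for $0<\rho\le e^{b+1}$,

$$
\varphi(\rho):=\gamma+(1-\gamma)\rho-\rho^{1-\gamma}-\kappa(\rho\log\rho-\rho+1)\ge0. \tag{17}
$$

We have $\varphi(1)=0$ and $\varphi'(e^u)=(1-\gamma)(1-e^{-\gamma u})-\kappa u$. For $0\le u\le b+1$,

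$$
1-e^{-\gamma u}\ge\frac{\gamma u}{1+\gamma u}\ge\frac u{b+1+1/\gamma},
$$

so $\varphi'(e^u)\ge0$. For $u<0$, the inequalities $1-e^{-\gamma u}\le\gamma u$ and $\kappa\le\gamma(1-\gamma)$ give $\varphi'(e^u)\le0$. This proves Eq. (17).

Apply Eq. (17) with $\rho=e^{\ell(s,a)}$, which the token cap permits, and average under $\pi_T(\cdot\mid s)$. The result is

$$
\sum_a\pi(a\mid s)\,e^{-\gamma\ell(s,a)}\le1-\kappa D(s)\le e^{-\kappa D(s)} .
$$

Iterating over the tree gives

$$
\mathbb E_\pi\exp(\kappa C-\gamma G)\le1. \tag{18}
$$

**The error bound.** On $\mathcal N$ we have $A=0$, so Eqs. (6) and (16) give $C\ge G+\Lambda-d$. Since $G\le d+1$ and $\kappa\le\gamma$,

$$
\kappa C-\gamma G\ge\kappa(\Lambda-d)-(\gamma-\kappa)(d+1)\ge\kappa\Lambda-\gamma(d+1)\qquad\text{on }\mathcal N.
$$

Eq. (18) now gives $\mathrm{Err}(\pi)\le(2e/\alpha_0)^\gamma e^{-\kappa\Lambda}$, which implies the second bound in Eq. (9). □

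### B.4 Proof of Theorem 3

*Proof.*

**Upper bounds.** Take $\alpha_0=1-\beta$ in Theorem 2. Fix $\zeta>0$ and let $\Lambda=(1+\zeta)\log(1/\varepsilon)\log\log(1/\varepsilon)$. Then

$$
(1+\sqrt{b+2})^2=(1+o(1))\log\log(1/\varepsilon),
$$

so the error bound in Eq. (9) is at most $\varepsilon$ for all sufficiently small $\varepsilon$. The strength of RCC is at most $\Lambda$.

For pair corrections, two rollouts with the constant weight $\Lambda/2$ give $A=\Lambda(r-\pi(\mathcal P))$. Additive constants do not affect Eq. (5), so backward induction with $A=\Lambda r$ produces a stationary student. By Eq. (6), $G\ge\Lambda\,\mathrm{Err}(\pi)$ on $\mathcal P$. Hence

$$
1\ge\pi(\mathcal P)\ge(1-\beta)\,e^{\Lambda\,\mathrm{Err}(\pi)},
$$

which gives the upper bound on $\Lambda^*_{\mathrm{pair}}$.

**The hard teacher.** Put $h=\log(1/\beta)$. At each of $n$ steps, the teacher continues with probability $e^{-h/n}$ and otherwise stops with a correct answer. The trajectory that continues at all $n$ steps is the only incorrect one. The teacher's error is $\beta$.

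Suppose that for every $n$ some correction of strength at most $\Lambda$ has a stationary student with error at most $\varepsilon$. Let $e^{-x_j}$ be the student's probability of continuing at step $j$, and put $Y_k=x_1+\dots+x_k$. Then

$$
Y_n\ge\log(1/\varepsilon)>h+1 .
$$

Let $V_j$ be the value of $V$ before step $j$, and let $V_{n+1}$ be the correction on the incorrect trajectory. Let $g_j$ be the correction for stopping at step $j$, minus $V_{j+1}$. Then $|g_j|\le\Lambda$. Eq. (5) and the definition of $V$ give

$$
e^{x_j}-1=(e^{h/n}-1)\,e^{g_j},\qquad V_j-V_{j+1}=(1-e^{-x_j})\,g_j .
$$

In what follows, implied constants depend only on $\Lambda$ and $h$. The first identity gives $x_j=O(1/n)$ and $g_j=\log(nx_j/h)+O(1/n)$. The second then gives

$$
V_j-V_{j+1}=x_j\log(nx_j/h)+O(n^{-2}).
$$

Sum over $j\le k$ and apply the log-sum inequality. Since $kh/n\le h$,

$$
V_1-V_{k+1}\ge Y_k\log\frac{Y_k}h-O(1/n). \tag{19}
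$$

**Arbitrary corrections.** Take $k=n$ in Eq. (19). The left side is at most $\Lambda$, and $Y\log(Y/h)$ increases for $Y\ge h$. Letting $n\to\infty$ proves the first bound in Eq. (10). Together with the upper bound, this gives the asymptotic formula for $\Lambda^*$.

**Pair corrections.** By Eq. (2), $V_1=0$, every stopping trajectory has $A\ge0$, and $-\Lambda\le V_{n+1}\le0$. For every $k$,

$$
e^{-Y_k}(-V_{k+1})=-\mathbb E_\pi\big[A\,\mathbf 1\{\text{the first }k\text{ steps continue}\}\big]\le\varepsilon\Lambda .
$$

Let $k$ be the first index with $Y_k\ge h+1$. Then $Y_k=h+1+O(1/n)$ and $Y_k\log(Y_k/h)\ge Y_k-h\ge1$. Eq. (19) gives

$$
\varepsilon\Lambda\ge e^{-h-1}-O(1/n).
$$

Letting $n\to\infty$ yields $\Lambda\ge\beta/(e\varepsilon)$. □
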